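# Identifying Hidden Structure in Generic Bipartite Causal Models with Small Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal claims of a bipartite graphical causal model (BGCM) rest on knowing which variables occur together in an equation. We ask how much of this can be learned from passive observation when most variables are hidden. We consider smooth nonlinear equations, each disturbed by its own Gaussian noise, with arbitrary feedback and any number of real-valued hidden variables. From the graph we compute a *core* in polynomial time, by marginalizing hidden variables as long as this does not enlarge the interactions. For generic equations, we prove that the core is the unique simplest interaction structure that reproduces the small-noise limit (the rate function) of the observed distribution. Among structures that are no more complex, the true one is therefore identifiable from this limit exactly when a Hall-type condition holds. Under that condition, and uniform bounds on the size and regularity of the candidate models, it is also identifiable from one observed distribution at any sufficiently small positive noise level. Under further graphical conditions, the limit also determines the hidden variables, the causal ordering and the Taylor series of the equations. Four observed variables can reveal an arbitrarily large feedback system.

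## 1 Introduction

Equilibrium systems are usually described by equations that have no preferred direction. Mooij (2026), building on Simon (1953) and Blom et al. (2021), shows that the bipartite graph of such a system supports causal reasoning: it yields a causal ordering, a Markov property and an unambiguous notion of intervention. All of this takes the graph as given, and Mooij leaves structure learning open. The problem is hardest when only a few variables are measured, because the number of variables and equations is then unknown too.

A hidden common cause illustrates what is at stake. If it has two noisy effects, it can be traded for a direct link between them. If it has three, it can be recovered under suitable conditions (Hu and Schennach, 2008; Allman et al., 2009). We look for the corresponding dividing line in an arbitrary system of nonlinear equations, where hidden variables may form feedback loops and lie far from every measurement.

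Our starting point is that small noise makes the bipartite graph directly relevant. To leading order, the negative log-density is then a sum with one term per equation, whatever the causal ordering. Marginalizing hidden variables amounts to minimizing this sum over them. We show that the minimum retains the structure of the sum, except for what is lost through one explicit graphical operation.

We make four contributions. All concern generic smooth equations with independent Gaussian noise.

1. For every bipartite graph, after deleting equations that affect no observed variable, we determine the simplest interaction structure compatible with the observed rate function. It is unique and computable from the graph in polynomial time (Theorem 8).
2. We deduce a necessary and sufficient graphical condition for the true structure to be identifiable from the rate function among structures that are no more complex (Corollary 9).
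3. We extend the positive results on graphs to a single distribution with small positive noise, within classes of bounded size and regularity (Theorem 10).
4. We give sufficient graphical conditions for recovering the hidden variables, the causal ordering and the equations (Theorems 11 and 12).

## 2 Background

We recall the notions we need from Mooij (2026). The bipartite graph $G$ of a system has variable nodes $V$ and equation nodes $F$, and $\mathrm{nb}(f)\subseteq V$ is the set of variables of equation $f$. We omit the noise variables from the graph.

Fix a perfect matching, and draw an arrow $u\to v$ whenever $u\ne v$ occurs in the equation matched with $v$. The strongly connected components, together with their equations, are the *clusters*. An equation is *anterior* to $v$ if a directed path, possibly trivial, leads from its matched variable to $v$. These notions do not depend on the matching, and they constitute Simon's causal ordering. If every cluster has one variable, we call $G$ *acyclic*, and the arrows form its DAG. The *hard intervention* $\mathrm{do}(f:X_v=\xi)$ replaces equation $f$ by $X_v=\xi$.

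## 3 Bipartite Models with Noise and Hidden Variables

### 3.1 Models and Rate Functions

Fix a nonempty set $O$ of observed variables. Each model has $V=O\sqcup H$, with its own finite set $H$ of hidden variables.

**Definition 1 (Model).** Let $|V|=|F|$. A *model* on $G$ consists of smooth real functions $\phi_f(x_{\mathrm{nb}(f)})$, $f\in F$, defined near the origin, such that $\phi(0)=0$ and $J=\partial\phi/\partial x(0)$ is invertible. At noise level $\sigma$, its equations are
$$\phi_f(X_{\mathrm{nb}(f)})=\sigma N_f,\qquad f\in F,\tag{1}$$
with independent standard Gaussian $N_f$.

The origin is the noise-free equilibrium. An exogenous cause, observed or hidden, is a variable with an equation of its own that contains no other variable. We do not require that $\phi_f$ really depends on each of its arguments.

**Definition 2 (Rate function and rivals).** The *energy* of a model is $E=\frac12\sum_f\phi_f^2$. Its Hessian at $0$ is $J^\top J$, which is positive definite. For $t\in\mathbb R^O$ near $0$, let $x(t)$ be the local minimizer of $E$ subject to $x_O=t$. The *rate function* is
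$$I(t)=E(x(t)).$$
Two models are *rivals* if their rate functions agree near $0$.

Under the global bounds of Section 4.2, the density $p_\sigma$ of $X_O$ satisfies $-\sigma^2\log p_\sigma(t)\to I(t)$ as $\sigma\to0$. In this limit, $x_H(t)$ is the most probable hidden state given $X_O=t$.

**Assumption 3.**

1. Every equation is anterior to an observed variable.
2. The model is *generic*: the nonconstant Taylor coefficients of the $\phi_f$ at $0$ are algebraically independent over $\mathbb Q$.

Equations that violate the first condition do not affect the rate function, and can be deleted with their matched variables. The second condition holds almost surely if the coefficients are drawn independently from continuous distributions. We impose Assumption 3 on the true model only. Its rivals are arbitrary.

### 3.2 Interaction Structures and the Core

**Definition 4 (Structure).** The *scopes* of a model are the inclusion-maximal sets among the $\mathrm{nb}(f)$. Its *(interaction) structure* is the set $V$ together with its scopes. Two structures are *isomorphic* if they differ only in the names of hidden variables. One structure is *more complex* than another if it has more scopes of size $d$, where $d$ is the largest size at which their counts differ.

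For a DAG, the scopes are the maximal sets consisting of a node and its parents. In the complexity order, one scope outweighs any fixed number of smaller ones, as it does when we count Taylor coefficients up to a high order.

For $T\subseteq H$, let $N(T)$ be the union of the scopes that meet $T$. For a scope $C$, put
$$S(C,T)=(C\cup N(T))\setminus T.$$
Minimizing over $x_T$ merges $C$ and the scopes that meet $T$ into one interaction on $S(C,T)$.

**Definition 5 (Core).** A structure is *irreducible* if $|S(C,T)|>|C|$, or equivalently
$$|N(T)\setminus C|>|T|,\tag{2}$$
for every scope $C$ and every nonempty $T\subseteq H$.

If (2) fails for some scope $C$, choose a nonempty $T$ that minimizes $|S(C,T)|$. A *reduction step* deletes $T$ and the scopes that meet it, adds the scope $S(C,T)$, and keeps the maximal scopes. An irreducible structure reached by reduction steps is a *core*.

A core can be found in polynomial time by minimum-cut computations (Lemma 19).

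**Example 6 (Hidden common cause).** Let a hidden $z$ have $k$ observed children and no other neighbors. For $T=\{z\}$, condition (2) reads $k-1>1$. This is the familiar requirement of three measurements.

**Example 7 (Bathtub).** Take the bathtub graph of Mooij (2026), with generic noisy equations and with outflow and pressure hidden. The scopes are {inflow, outflow}, {outflow, drain area, pressure} and {pressure, gravity, depth}. One step removes the outflow and leaves {inflow, drain area, pressure} and {pressure, gravity, depth}. Removing the pressure would create a scope of size four, so this is the core.

## 4 Identifiability

### 4.1 The Small-Noise Limit

**Theorem 8 (The core is the unique simplest explanation).** Let a model satisfy Assumption 3, and fix a core of its structure.

1. The model has a rival whose structure is this core.
2. The structure of every rival is either isomorphic to the core or more complex.

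**Corollary 9.** Under Assumption 3:

1. All cores of the model are isomorphic.
2. Every rival that also satisfies Assumption 3 has an isomorphic core.
3. The structure of the model is irreducible if and only if every rival that is no more complex has an isomorphic structure.

*Proof.* In the first two cases, Theorem 8 shows that neither core is more complex than the other, and hence that they are isomorphic. An irreducible structure is its own core, which gives one direction of the third claim. A reducible structure has more variables than its core. Since the model is its own rival, it is then more complex than the rival in Theorem 8(1). ∎

### 4.2 Positive Noise

To speak of exact distributions we need globally defined equations. Fix $n$ and constants $\kappa_0,\kappa_1,\dots$. Let $\mathcal K$ be the class of smooth systems $\phi:\mathbb R^V\to\mathbb R^F$, on graphs with $|V|=|F|\le n$, such that
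$$|\phi(0)|\le\kappa_0,\qquad |\phi(x)-\phi(y)|\ge|x-y|/\kappa_0,$$
and all partial derivatives of order $j\ge1$ are bounded by $\kappa_j$. Each such $\phi$ is a diffeomorphism, so (1) defines a distribution. We give the systems on each graph the topology of locally uniform convergence of all derivatives.

**Theorem 10 (Identifiability from one distribution).** Let a model $M\in\mathcal K$ satisfy Assumption 3. There are $\sigma_0>0$ and a neighborhood $\mathcal U$ of $M$ in $\mathcal K$ such that the following hold for every $\sigma\in(0,\sigma_0)$.

1. If a system in $\mathcal U$ and a system in $\mathcal K$ with graph $G'$ give the same distribution of $X_O$ at noise level $\sigma$, then $M$ has a rival on $G'$. Hence the conclusions of Theorems 8(2) and 12 about graphs and structures apply to $G'$.
2. If the structure of $M$ is irreducible, it can be estimated consistently from independent samples of $X_O$ drawn from any system in $\mathcal U$. The estimator uses only $\sigma$ and $\mathcal K$.

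In particular, these conclusions survive small perturbations of a generic model, including perturbations that destroy algebraic independence.

## 5 From Structure to Causal Conclusions

Call a hidden variable *pinned* if it lies in at least three scopes and is the only variable common to all the scopes that contain it. Primes mark the objects of a rival. Identities between functions in this section are identities of Taylor series at $0$.

**Theorem 11 (Hidden variables).** Let a model satisfy Assumption 3, and let a rival have a structure isomorphic to its core. The isomorphism can be chosen so that, for every pinned variable $v$ of the core,
$$x'_v(t)=\psi_v(x_v(t))$$
for a series $\psi_v$ with nonzero derivative at $0$.

If the model is irreducible and all its hidden variables are pinned, then $E'\circ\psi=E$, where $\psi$ rescales each hidden $x_v$ by $\psi_v$ and fixes $x_O$.

In the second case, the observed variables determine the joint energy of all variables, up to the choice of a scale for each hidden one.

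**Theorem 12 (Graphs and equations).** Let a model on $G$ satisfy Assumption 3 and have an irreducible structure. Consider a rival on $G'$ that is no more complex.

1. If no $\mathrm{nb}(f)$ is contained in $\mathrm{nb}(g)$ for $g\ne f$, then $G'$ is isomorphic to $G$ by a map that fixes $O$. The two models have the same clusters and causal ordering.

For the next two claims, suppose that all hidden variables are pinned and that $G'$ has no more edges than $G$.

2. If $G$ and $G'$ are acyclic, their DAGs are Markov equivalent on the full variable set, after renaming hidden variables.
3. Suppose that $|\mathrm{nb}(f)\setminus\mathrm{nb}(g)|\ge2$ whenever $f\ne g$ and $|\mathrm{nb}(f)|>1$. Then $G'$ is isomorphic to $G$, and $\phi'_f\circ\psi=\pm\phi_f$ for every $f$.

In the third case, every hard intervention on an observed variable produces the same equations in both models, up to $\psi$ and signs. This includes interventions that change the causal ordering.

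**Example 13 (Four sensors).** Let $n\ge7$, index variables and equations by $\mathbb Z_n$, and let $\mathrm{nb}(f_i)=\{i,i+1,i+3\}$. The system is a single feedback cluster. Observe any four variables.

The graph that joins variables with a common scope contains the square of the $n$-cycle, so it is 4-connected. A set $S(C,T)$ of size at most three would separate $T$ from an observed variable. Hence (2) holds. Each variable lies in three scopes, and two scopes share at most one variable.

Theorems 11 and 12 therefore apply. Among rivals that are no more complex, the rate function of four variables determines $n$, the graph, the hidden variables and the equations. A linear Gaussian model on the same graph offers only ten observed variances and covariances.

## 6 Discussion and Related Work

The general characterizations of identifiable hidden structure that we know of concern linear models. Adams et al. (2021) give necessary and sufficient conditions for acyclic models with non-Gaussian or heterogeneous noise. Dai et al. (2026) characterize distributional equivalence for linear non-Gaussian models with hidden variables and cycles.

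For nonlinear models, Zheng et al. (2022) identify sparse mixtures of independent sources, assuming that the observations determine the sources. The intersection requirement in our definition of a pinned variable resembles their structural sparsity. Kong et al. (2023) treat acyclic hierarchies under pure-child and invertibility conditions. Li et al. (2026) detect low-dimensional separators through ranks of cross-Hessians of the observed log-density, under an assumption on the conditional log-densities. Theorem 8 needs neither pure children, acyclicity nor invertibility. Indeed, any model with a hidden variable has more noise sources than observed variables here. The price is the small-noise regime.

Nonlinearity is also known to help in noise-free networks. Filom et al. (2020) derive differential constraints on compositions of smooth functions. Vizuete and Hendrickx (2023) identify nonlinear edge functions on a known DAG.

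Several of our tools are classical. Lemma 16 is a form of Abel's elimination method, as used in web geometry (Pereira and Pirio, 2015). Turning algebraic independence into linear identities by means of derivations follows Ax (1971). Lemma 18 adapts the relation between ranks and separators in Gaussian models (Sullivant et al., 2010).

The results have limits. Genericity excludes linear equations and exactly specified physical laws. The threshold $\sigma_0$ is not explicit, and we claim no efficiency for the estimator. The necessity of (2) is proved for the rate function only, and an exact distribution may carry more information. Finally, the structure does not record equations nested inside larger ones, which is why Theorem 12 needs further conditions.

## 7 Conclusion

For generic equations with small Gaussian noise, hidden structure obeys a simple rule. Some hidden variables can be marginalized without enlarging an interaction. Once they are removed, what remains is the unique simplest structure that explains the observed rate function, however deep or cyclic it is. This gives structure learning for BGCMs a well-defined target. Explicit sample sizes, efficient algorithms and large noise remain open.

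## References

- J. Adams, N. R. Hansen and K. Zhang. Identification of partially observed linear causal models: graphical conditions for the non-Gaussian and heterogeneous cases. *NeurIPS*, 2021.
- E. S. Allman, C. Matias and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37, 2009.
- J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93, 1971.
- T. Blom, M. M. van Diepen and J. M. Mooij. Conditional independences and causal relations implied by sets of equations. *JMLR* 22, 2021.
- H. Dai, I. Albrecht, P. Spirtes and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780, 2026.
- K. Filom, K. P. Kording and R. Farhoodi. PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859, 2020.
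- Y. Hu and S. M. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76, 2008.
- L. Kong, B. Huang, F. Xie, E. Xing, Y. Chi and K. Zhang. Identification of nonlinear latent hierarchical models. arXiv:2306.07916, 2023.
- S. Lang. *Algebra*, 3rd edition. Springer, 2002.
- Z. Li et al. Hessian rank constraint for learning structure of nonlinear latent variable models. arXiv:2609.24241, 2026.
- J. M. Mooij. Causal reasoning with bipartite graphical causal models. *UAI*, 2026. arXiv:2608.19831.
- J. V. Pereira and L. Pirio. *An Invitation to Web Geometry*. Springer, 2015.
- H. A. Simon. Causal ordering and identifiability. In *Studies in Econometric Method*. Wiley, 1953.
- P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*, 2nd edition. MIT Press, 2000.
- S. Sullivant, K. Talaska and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics* 38, 2010.
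- T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.
- R. Vizuete and J. M. Hendrickx. Nonlinear network identifiability: the static case. arXiv:2309.06854, 2023.
- Y. Zheng, I. Ng and K. Zhang. On the identifiability of nonlinear ICA: sparsity and beyond. *NeurIPS*, 2022.

---

# Supplementary Material

The proof of Theorem 8 has three parts. Genericity lets us vary one true equation at a time, and forces every rival to reproduce the variation. This shows that a simplest rival has one scope for each scope of the core, and has the same conditional covariances between different scopes. A counting argument then recovers how the scopes overlap.

In Appendices A–D we work with Taylor series, except when constructing models.

## A Power Series and Derivations

Let $K$ be the field of fractions of $\mathbb R[[t_1,\dots,t_p]]$. For $y\in K$, write $dy\in K^p$ for its gradient. A *vector field* is a $K$-linear combination of the $\partial/\partial t_i$. A *space* is a $K$-subspace $W\subseteq K^p$ spanned by gradients. Put
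$$K_W=\{y\in K: dy\in W\}.$$

Choose a basis $dz_1,\dots,dz_r$ of $W$ and extend it to a basis $dz_1,\dots,dz_p$ of $K^p$. The dual vector fields $\partial_1,\dots,\partial_p$ commute, because their commutators annihilate every $z_i$. The set $K_W$ is the common kernel of $\partial_{r+1},\dots,\partial_p$. It is therefore a subfield and is closed under all $\partial_i$. One can think of it as the functions of $z_1,\dots,z_r$.

A *derivation* of $\mathbb R$ is an additive map $D:\mathbb R\to\mathbb R$ with $D(ab)=aDb+bDa$. Any assignment of real values to an algebraically independent set extends to a derivation (Lang, 2002, VIII.5). We let $D$ act on the coefficients of power series and extend it to $K$ by the quotient rule. It commutes with each $\partial/\partial t_i$. For a series $h$, and series $y_l$ without constant terms,
$$D\big(h(y)\big)=(Dh)(y)+\sum_l(\partial_lh)(y)\,Dy_l.\tag{3}$$

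**Lemma 14.** If $y\in K_W$, then $Dy-\sum_{i\le r}(\partial_iy)Dz_i\in K_W$.

*Proof.* Put $\tilde D=D-\sum_{i\le p}(Dz_i)\partial_i$. The commutator $[\tilde D,\partial_j]$ is a vector field that annihilates every $z_i$, so it is zero. Hence $\tilde D$ preserves $K_W$. ∎

**Definition 15.** A subset of $K$ is *carried by* spaces $W_1,\dots,W_k$ if it lies in $\mathcal N_1+\dots+\mathcal N_k$, where each $\mathcal N_i\subseteq K$ is a finite-dimensional vector space over $K_{W_i}$.

This property is preserved under sums and under multiplication by a fixed element of $K$. It is also preserved by a fixed vector field $\delta$, since for $y\in K_W$,
$$\delta(by)=(\delta b)y+\sum_{i\le r}b(\delta z_i)\,\partial_iy.$$

**Lemma 16 (Elimination).** Let $y=(y_1,\dots,y_m)$ be a nonzero tuple in $K$. Let
$$P(h)=\sum_\alpha b_\alpha(\partial^\alpha h)(y)$$
be a finite sum with coefficients $b_\alpha\in K$, not all zero. Suppose that the values $P(h)$, for real polynomials $h$ with $h(0)=0$, are carried by $W_1,\dots,W_k$. Then some $W_i$ contains all the $dy_l$.

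*Proof.* Suppose not. For each $i$, choose a vector field $\delta_i$ that annihilates $K_{W_i}$ but not all the $y_l$. For $0\ne b\in\mathcal N_i$, the operator $b\delta_i-(\delta_ib)$ is $K_{W_i}$-linear and annihilates $b$, so it lowers the dimension of $\mathcal N_i$. It maps each other $\mathcal N_j$ into a finite-dimensional space over $K_{W_j}$. Treating $i=1,\dots,k$ in turn, we obtain a finite product $L$ of such operators with $LP(h)=0$ whenever $h(0)=0$.

By the chain rule, $LP$ has the same form as $P$. Consider the highest-degree part of the polynomial $\sum_\alpha b_\alpha\xi^\alpha$. Each factor of $L$ multiplies it by the nonzero linear form $b\sum_l(\delta_iy_l)\xi_l$. So $LP$ has a nonzero coefficient.

Choose $l$ with $y_l\ne0$, and let $s_1,\dots,s_m$ be the arguments of $h$. The operator $h\mapsto LP(s_lh)$ also has a nonzero coefficient, and it vanishes on all polynomials. Let $c_\alpha$ be a nonzero coefficient of least order. Then $h=s^\alpha$ gives the value $\alpha!\,c_\alpha\ne0$, a contradiction. ∎

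## B Properties of the Core

From now on $t=(t_o)_{o\in O}$. For any model, let $Q$ be the Hessian of $E$ at $x(t)$. Let $\Gamma$ be $(Q_{HH})^{-1}$, padded with zeros to a $V\times V$ matrix. To leading order, $\sigma^2\Gamma$ is the conditional covariance given $X_O=t$. We regard $K^H$ as a subspace of $K^V$. For $A\subseteq V$, let $W_A$ be the span of the $dx_v$, $v\in A$, where $x_v=x_v(t)$.

The series $x(t)$ is determined by $x_O=t$ and $\partial_vE(x)=0$ for $v\in H$. Differentiating gives $|H|$ independent relations among the $dx_v$. These gradients span a space of dimension $|O|$, so
$$\sum_vr_v\,dx_v=0\iff r=Q\eta\text{ for a unique }\eta\in K^H.\tag{4}$$
Applying (3) to the same equations and to $I=E(x)$ gives
$$DI=(DE)(x),\qquad Dx=-\Gamma\,(\nabla DE)(x).\tag{5}$$

Call two variables *adjacent* if they share a scope. Let $\rho(A)$ be the largest number of disjoint paths from $A$ to $O$, with trivial paths allowed. By Menger's theorem, this is also the least size of a set that meets every such path. We call such a set a *separator* of $A$.

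In the rest of this appendix, the model satisfies Assumption 3.

### B.1 Ranks

**Lemma 17.** Every $\phi_f(x(t))$ and every $x_v(t)$ has a nonzero linear term.

*Proof.* The linear part of $x(t)$ parametrizes $Z=\{x:(J^\top Jx)_H=0\}$. For $o\in O$, this subspace contains $x=J^{-1}J^{-\top}e_o$, and $Jx=J^{-\top}e_o$. Let $v$ be matched with $f$, and let $f$ be anterior to $o$. It suffices to show that $(J^{-1})_{of}$ and $(J^{-1}J^{-\top})_{vo}$ are nonzero.

Both are rational functions of the entries of $J$. By the Neumann series, both are positive when the matched entries are $1$ and the other edges have a small negative weight. By genericity, both are nonzero. ∎

**Lemma 18.** For every $A\subseteq V$, $\dim W_A=\rho(A)$.

*Proof.* Let $S$ be a minimum separator of $A$, and let $T$ consist of the variables outside $S$ that it cuts off from $O$. Then $T\subseteq H$ and $A\subseteq T\cup S$. The rows of $Q$ indexed by $T$ are supported on $T\cup S$, and $Q_{TT}$ is invertible. By (4), $W_A\subseteq W_S$, so $\dim W_A\le\rho(A)$.

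For the reverse inequality, we may assume that $A$ is the set of starting points of disjoint paths, each ending at its first observed variable. For $v\in H$, let $\iota(v)$ be its successor if $v$ is on a path, and $v$ otherwise. Then $\iota:H\to V\setminus A$ is injective. By (4), it suffices to show that $\Delta(t)=\det Q_{H,\iota(H)}$ is nonzero. Its coefficients are rational functions over $\mathbb Q$ of those of $\phi$. So one model on $G$ with $\Delta\ne0$ is enough.

Let $P$ be the symmetric 0–1 matrix with ones at consecutive variables of the paths, and on the diagonal at hidden variables off the paths. In path order, $P_{H,\iota(H)}$ is triangular with unit diagonal. Write $P=\sum_fP_f$, with $P_f$ symmetric and supported on $\mathrm{nb}(f)\times\mathrm{nb}(f)$.

Let $\lambda_f$ be the linear part of $\phi_f$. By Lemma 17, there is $a\in Z$ with $\lambda_f(a)\ne0$ for all $f$. Put
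$$\phi^s_f(x)=\lambda_f(x)\left(1+\frac{s\,(x-a)^\top P_f(x-a)}{2\lambda_f(a)^2}\right).$$
For every $s$, the energy is stationary in $x_H$ at both $0$ and $a$. Its Hessian at $a$ is $J^\top J+sP$, whose relevant minor is nonzero for small $s\ne0$.

For small $s$, the implicit function theorem gives a unique analytic branch of stationary points close to $Z$, over a ball that contains $0$ and $a_O$. By uniqueness, it passes through $0$ and $a$. Thus $\Delta$ is analytic on this ball and nonzero at $a_O$, so its Taylor series is nonzero. ∎

### B.2 Reduction Steps

**Lemma 19.**

1. A structure is irreducible if and only if $\rho(C\cup\{v\})=|C\cup\{v\}|$ for all scopes $C$ and variables $v$.
2. In a reduction step with $S=S(C,T)$, we have $\rho(C)=|S|$.
3. The step preserves $\rho(A)$ for all $A\subseteq V\setminus T$.

*Proof.* Let $S_0$ be a separator of $A=C\cup\{v\}$ with $|S_0|<|A|$. Let $T_0$ be the set reachable from $A\setminus S_0$ without entering $S_0$. It is nonempty and hidden, and $S(C,T_0)\subseteq S_0$. So (2) fails.

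Conversely, suppose that $S=S(C,T)$ has $|S|\le|C|$. It is a separator of $T\cup S$, which contains $C$. If $|S|<|C|$, take $v\in C$. Otherwise take $v\in(T\cup S)\setminus C$. This proves (1).

Taking $v\in C$ in the first paragraph shows that a separator of $C$ smaller than $S$ would contradict the choice of $T$. This proves (2). It also shows how to find a step by minimum cuts: use a minimum separator of $C$ if $\rho(C)<|C|$, and otherwise one of a set $C\cup\{v\}$ that violates (1).

For (3), deleting the variables of $T$ from old paths gives paths in the new structure. Conversely, by (2) there are $|S|$ disjoint *links* from $C$ to $S$, each lying in $T$ except for its last variable. Take disjoint paths in the new structure. Shorten them so that each meets $S$ in at most two variables, which are then consecutive. Replace such a pair by the two links that end there, joined inside $C$. The result is a family of disjoint paths in the old structure. ∎

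If the $dx_v$, $v\in C$, are independent, write $K_C=K_{W_C}$. For $y\in K_C$, let $\nabla_Cy\in K^V$ be the unique vector supported on $C$ with $dy=\sum_v(\nabla_Cy)_v\,dx_v$.

**Lemma 20 (The core model).** There is a rival on the variables of the core, with the same series $x_v(t)$, each of whose equations lies within a scope of the core. For each scope $C$ of the core:

1. The $dx_v$, $v\in C$, are independent, and $dx_u\notin W_C$ for every other variable $u$ of the core. In particular, $W_C\not\subseteq W_B$ for scopes $B\ne C$.
2. There is a set $\mathcal G_C\subseteq K_C$ such that each $g\in\mathcal G_C$ has a derivation $D$ with
$$DI=g,\qquad Dx=-\Gamma\nabla_Cg,\tag{6}$$
where $\Gamma$ belongs to the core model.
3. If $\mathcal G_C$ is carried by finitely many spaces, one of them contains $W_C$. The same holds for $\{\ell(dg):g\in\mathcal G_C\}$, for any nonzero $K$-linear functional $\ell$ on $W_C$.

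*Proof.* *Construction.* Consider a step with sets $C,T,S$. Let $F_T$ be the equations that meet $T$. Their variables lie in $T\cup S$, so minimizing $E$ over $x_T$ gives a smooth function $x_T(x_S)$. Denote the minimum by $\hat E$.

At the minimizer, the vector $\phi_{F_T}$ is orthogonal to the $|T|$ independent columns of $\partial\phi_{F_T}/\partial x_T$. Its coordinates in a smooth orthonormal frame of their orthogonal complement are $|F_T|-|T|$ functions of $x_S$. Replace $F_T$ by these equations.

The new system is square and has energy $\hat E$. Its Hessian at $0$ is a Schur complement of a positive definite matrix, so its Jacobian is invertible. The rate function and the remaining $x_v(t)$ are unchanged. Since $E$ is stationary in $x_T$,
$$D\hat E=(DE)\big|_{x_T=x_T(x_S)}.\tag{7}$$
By Lemmas 18 and 19(3), $\dim W_A=\rho(A)$ at every stage. Claim (1) now follows from Lemma 19(1).

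*Variations.* For an original equation $f$ and a polynomial $h(x_{\mathrm{nb}(f)})$ with $h(0)=0$, genericity gives a derivation $D_{f,h}$ that sends $\phi_f$ to $h$ and the other original equations to zero. We show that at every stage, each scope $C$ has an original equation $f$ and a tuple of series $Y(x_C)$ with
$$Y(x_C(t))=x_{\mathrm{nb}(f)}(t),\qquad W_{\mathrm{nb}(f)}=W_C,\qquad D_{f,h}E=(\phi_fh)(Y(x_C))\ \text{ for all }h.$$

Initially, take $f$ with $\mathrm{nb}(f)=C$. By (7), a scope disjoint from $T$ keeps its data. The new scope $S$ inherits the data of $C$, after substituting $x_T(x_S)$. Here $W_S=W_C$, because $W_C\subseteq W_S$ and $\dim W_C=\rho(C)=|S|$.

Finally, put $y=x_{\mathrm{nb}(f)}(t)$ and $\mu=\phi_f(y)$, and let $\mathcal G_C$ consist of the series $\mu\,h(y)$. Then (5) gives (6). By Lemma 17, $\mu\ne0$. Moreover,
$$\ell(dg)=\ell(d\mu)\,h(y)+\mu\sum_l\ell(dy_l)\,(\partial_lh)(y),$$
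and the $dy_l$ span $W_C$. Claim (3) follows from Lemma 16. ∎

## C Proof of Theorem 8

Unprimed symbols now refer to the core and the model of Lemma 20. Consider a rival that is no more complex than the core. Write its energy as a sum of series, one for each of its scopes.

### C.1 Matching the Scopes

**Lemma 21.** There is a bijection $C\mapsto C'$ between the scopes of the core and those of the rival, with $|C'|=|C|$ and $W'_{C'}=W_C$.

*Proof.* Apply (5) to the rival. For every derivation, $DI$ is a sum of series in the variables of the rival's scopes. By Lemma 20(2) and (3), each $W_C$ lies in $W'_{C'}$ for some rival scope $C'$. Necessarily $|C'|\ge|C|$.

We use downward induction on the size $d$. Suppose that the scopes larger than $d$ are matched as claimed. By the complexity assumption, the rival has at most as many scopes of size $d$ as the core. Let $|C|=d$. If $|C'|>d$, then $W_C\subseteq W'_{C'}=W_B$ for a scope $B\ne C$, contrary to Lemma 20(1). So $|C'|=d$ and $W'_{C'}=W_C$. Distinct scopes of the core have distinct spaces, so the scopes of size $d$ are matched bijectively. ∎

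The $dx'_w$, $w\in C'$, thus form a second basis of $W_C$. Define $\nabla'_Cy\in K^{V'}$ with respect to this basis. Define the *types*
$$\tau(v)=\{C:v\in C\},\qquad\tau'(w)=\{C:w\in C'\}.$$
Let $H_\tau$ and $H'_\tau$ be the sets of hidden variables of type $\tau$ in the two models.

Lemma 20(1) gives $\tau'(o)\subseteq\tau(o)$ for $o\in O$. In both models, every hidden variable lies in at least two scopes. Otherwise, its row of the Hessian would be a nonzero relation among the gradients of a single scope.

### C.2 Shared Functions and Covariances

**Lemma 22.** Let $B\ne C$ be scopes and $y\in K_B\cap K_C$. Then
$$\nabla_Cy-\nabla_By=Q\eta$$
with $\eta$ supported on $H_{\{B,C\}}$. If $y$ also lies in $K_A$ for a third scope $A$, then $\eta=0$.

*Proof.* By (4), the difference equals $Q\eta$ for a unique $\eta\in K^H$. Let $A$ be any scope other than $B$ and $C$. Take $g\in\mathcal G_A$ and its derivation $D$. By Lemma 14,
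$$Dy-\nabla_Cy\cdot Dx\in K_C,\qquad Dy-\nabla_By\cdot Dx\in K_B.$$
Subtracting and using (6), we get
$$\eta\cdot\nabla_Ag=-(Q\eta)\cdot Dx\in K_B+K_C.$$
By Lemma 20(1) and (3), $\eta$ vanishes on $A$. This proves the claim about its support.

If $y$ belongs to three scopes, the vectors $\eta$ of the three pairs, taken cyclically, sum to zero. Their supports are disjoint, so each is zero. ∎

The vector $\eta$ need not vanish when $y$ belongs to two scopes only. For $v\in H_{\{B,C\}}$, stationarity makes the derivatives of the two energy terms with respect to $x_v$ equal and opposite. That derivative is then a function shared by both scopes, in addition to $x_v$ itself. The next lemma lets us control this extra freedom.

**Lemma 23 (Covariances between scopes agree).** For scopes $B\ne C$, $y\in K_B$ and $z\in K_C$,
$$(\nabla_By)^\top\Gamma\,\nabla_Cz=(\nabla'_By)^\top\Gamma'\,\nabla'_Cz.$$

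*Proof.* Let $g$ range over $\mathcal G_C$, with its derivation $D$. Call a quantity *negligible* if its values are carried by the spaces $W_A$ of the scopes $A\ne C$.

Write $E'=\sum_AE'_A(x'_{A'})$ and $e_A=(DE'_A)(x'(t))\in K_A$. By (5) for the rival,
$$\sum_Ae_A=g,\qquad Dx'=-\Gamma'\sum_A\nabla'_Ae_A.$$
For $A\ne C$, the term $e_A$ is negligible, and hence so is $e_C-g$. The components of each $\nabla'_A$ are restrictions of fixed vector fields. So the entries of $Dx'+\Gamma'\nabla'_Cg$ are negligible.

Lemma 14, applied to both bases of $W_B$, gives
$$\nabla_By\cdot Dx-\nabla'_By\cdot Dx'\in K_B.$$
Together with (6), this shows that
$$(\nabla_By)^\top\Gamma\,\nabla_Cg-(\nabla'_By)^\top\Gamma'\,\nabla'_Cg$$
is negligible. It is a fixed linear functional of $dg\in W_C$. By Lemma 20(1) and (3), that functional is zero. ∎

### C.3 Counting the Hidden Variables

**Lemma 24.** We have $|H'_\tau|=|H_\tau|$ for every $\tau$, and $\tau'(o)=\tau(o)$ for every $o\in O$.

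*Proof.* For $w\in H'$ and $C\in\tau'(w)$, put $a^C_w=\nabla_Cx'_w$. Lemma 23 gives
$$(a^C_w)^\top\Gamma a^B_u=\Gamma'_{wu}\qquad\text{for }C\in\tau'(w),\ B\in\tau'(u),\ B\ne C.\tag{8}$$
We define a subspace $L_\tau\subseteq K^{H'_\tau}$ for each type.

*Types with at least three scopes.* Put $L_\tau=K^{H'_\tau}$. By Lemma 22, $a^C_w$ does not depend on $C\in\tau$.

*Types $\tau=\{B,C\}$.* Lemma 22 gives $a^C_w=a^B_w+Q\eta_w$, with $\eta_w$ supported on $H_\tau$. For $w,u\in H'_\tau$, equation (8) gives $(a^C_w)^\top\Gamma a^B_u=(a^B_w)^\top\Gamma a^C_u$. Expanding both sides yields
$$\eta_w\cdot a^B_u=\eta_u\cdot a^B_w.$$
So the pairs $(\eta_w,a^B_w|_{H_\tau})$ span a subspace of $K^{H_\tau}\times K^{H_\tau}$ on which the standard symplectic form vanishes. Such a subspace lies in its own orthogonal complement, so its dimension is at most $|H_\tau|$. Let $L_\tau$ be the space of linear relations among these pairs. Then
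$$|H'_\tau|\le|H_\tau|+\dim L_\tau.\tag{9}$$

*An injection.* Let $R$ be the set of hidden variables of the core that lie in at least three scopes. In both cases, for $c\in L_\tau$, the vector
$$\gamma(c)=\sum_wc_w\,a^C_w\big|_H$$
does not depend on $C\in\tau$. It is therefore supported on variables $v$ with $\tau(v)\supseteq\tau$. If $|\tau|=2$, it also vanishes on $H_\tau$. So its support always lies in $R$.

Extend $\gamma$ linearly to $\bigoplus_\tau L_\tau\subseteq K^{H'}$. Fix $u\in H'$ and $B\in\tau'(u)$. Every type contains a scope other than $B$, so (8) gives
$$(\Gamma'c)_u=\gamma(c)^\top\Gamma a^B_u.$$
Since $\Gamma'$ is invertible on $K^{H'}$, the map $\gamma$ is injective.

Choose a basis of each $L_\tau$, and a nonzero term of a nonzero maximal minor of $\gamma$. This term assigns distinct variables $v\in R$ to the basis vectors, with $\tau(v)\supseteq\tau$ for a basis vector of $L_\tau$. Hence
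$$\sum_\tau|\tau|\dim L_\tau\le\sum_{v\in R}|\tau(v)|.\tag{10}$$

*Equality.* By (9) and (10),
$$\sum_{w\in H'}|\tau'(w)|\le\sum_{v\in H}|\tau(v)|.$$
Also $\tau'(o)\subseteq\tau(o)$ for $o\in O$. But in both models the sizes of all types add up to $\sum_C|C|$. So all these inequalities are equalities, and $\tau'(o)=\tau(o)$.

Equality in (10) means that the assignment is onto $R$ and preserves types. Thus $|H'_\tau|=|H_\tau|$ for $|\tau|\ge3$, and $L_\tau=0$ for $|\tau|=2$. Equality in (9) settles the remaining types. ∎

*Proof of Theorem 8.* By Lemma 24, there is a bijection between the variables that fixes $O$ and preserves types. It is an isomorphism of structures. This proves (2).

Each scope of the model in Lemma 20 lies within a scope of the core. If some scopes of the core were not scopes of that model, the model would have fewer scopes of the largest such size, and the same scopes of all larger sizes. It would be less complex than the core, contrary to (2). This proves (1). ∎

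## D Proofs of the Causal Conclusions

### D.1 Proof of Theorem 11

Use the isomorphism from Appendix C, and let $v$ be pinned. By Lemma 22, $\nabla_Cx'_v$ does not depend on $C\in\tau(v)$, so it is supported on $\{v\}$. Thus $dx'_v$ is a multiple of $dx_v$. By Lemma 17, $x_v(t)$ is part of a system of formal coordinates. Hence $x'_v=\psi_v(x_v)$. By (8),
$$\Gamma'_{vv}=(\partial\psi_v)(x_v)^2\,\Gamma_{vv}.$$
The left side is positive at $0$, so $\partial\psi_v(0)\ne0$.

Now suppose that the model is irreducible and all hidden variables are pinned. Put $e=E'\circ\psi-E$, and write $e=\sum_Ce_C(x_C)$. The series $e$ and its first derivatives in the hidden variables vanish at $x(t)$. By (3), $(De)(x(t))=0$ for every derivation $D$.

Fix a scope $C$, and let $g$ range over $\mathcal G_C$ with its derivation $D$. Then
$$(De_C)(x(t))=-\sum_{B\ne C}(De_B)(x(t))$$
is negligible, in the sense of Lemma 23. The partial derivatives of each $De_B$, evaluated at $x(t)$, are obtained by applying fixed vector fields. So $(\partial^\beta De)(x(t))$ is negligible for every fixed multi-index $\beta$.

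Suppose that $(\partial^\beta e)(x(t))=0$, and put $q_v=(\partial_v\partial^\beta e)(x(t))$ for $v\in H$. By (3) and (6),
$$q^\top\Gamma\nabla_Cg=(\partial^\beta De)(x(t)),$$
which is negligible. By Lemma 20, $\Gamma q$ vanishes on $C$. As $C$ is arbitrary, $q=0$.

By induction, all derivatives of $e$ in the hidden variables vanish at $x(t)$. Expanding $e$ in powers of $x_H-x_H(t)$ gives $e=0$. ∎

### D.2 Proof of Theorem 12

By Theorem 8, we may assume that both models have the same variables and scopes. They then have equally many equations.

**Claim 1.** Here there are as many scopes as equations. So the rival has exactly one equation for each scope and no others.

For the other claims, replace $\phi'$ by $\phi'\circ\psi$. By Theorem 11, we then have $E'=E$.

**Claim 2.** The Hessians at $0$ give $J^\top J=J'^\top J'$. So the linear systems $JX=N$ and $J'X=N$ define the same Gaussian distribution.

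In a linear Gaussian model on a DAG, a partial covariance vanishes identically in the parameters exactly when the corresponding $d$-separation holds (Spirtes et al., 2000). By genericity, every $d$-separation of the rival's DAG therefore holds in the true DAG. So the true skeleton is contained in that of the rival, and the edge count makes them equal.

For an unshielded triple, take a set that separates its ends in the rival's DAG. It separates them in both DAGs. In both, the middle node is a collider exactly when it is outside that set. Equal skeletons and unshielded colliders imply Markov equivalence (Verma and Pearl, 1990).

**Claim 3.** In the true model, the equations with more than one variable define distinct scopes. Each has at least three variables, since an equation with two would be the only equation containing them, and $J$ would be singular. The rival needs an equation for each such scope. By the edge count, all its other equations have one variable.

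Let $C=\mathrm{nb}(f)$ be such a scope. Setting the variables outside $C$ to zero in $E=E'$ gives
$$r:=\phi_f^2-\phi_f'^2=\sum_Ar_A(x_A),\qquad A\subseteq C,\ |A|\le|C|-2.$$
Apply $D=D_{f,h}$ and restrict to the formal hypersurface $\phi'_f=0$. There, the series $2\phi_fh$ are carried by spaces of dimension at most $|C|-2$, whereas the $dx_v$, $v\in C$, span a space of dimension $|C|-1$. By Lemma 16, applied in coordinates on the hypersurface, $\phi_f$ vanishes on it. Both series have nonzero linear terms, so they differ by a unit factor, and $\phi_f^2$ divides $r$.

Suppose that $r\ne0$. Write $r=u\phi_f^k$, with $k\ge2$ and $u$ not divisible by $\phi_f$. For $v\in C$, on the hypersurface,
$$\partial_v^{k-1}Dr=k!\,u\,(\partial_v\phi_f)^{k-1}h.$$
The left side is carried by the same smaller spaces, and the factor in front of $h$ is nonzero. This contradicts Lemma 16. So $\phi'_f=\pm\phi_f$.

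The equations with one variable therefore contribute equally to $E$ and $E'$. Each variable has at most one such equation in each model. Restricting to the coordinate axes matches them up to sign. ∎

## E Proof of Theorem 10

Up to renaming, $\mathcal K$ involves finitely many graphs. By the Arzelà–Ascoli theorem, its systems on each graph form a compact set. For a system in $\mathcal K$, the observed density is the continuous function
$$p_\sigma(t)=(2\pi\sigma^2)^{-|V|/2}\int\Big|\det\frac{\partial\phi}{\partial x}\Big|\,e^{-E(t,x_H)/\sigma^2}\,dx_H.$$

The following bounds are uniform over $\mathcal K$. The determinant is bounded above and away from zero. The zero $x^0$ of $\phi$ is bounded, and $E(x)\ge|x-x^0|^2/(2\kappa_0^2)$. The gradient of $E$ is bounded on bounded sets.

Let $\bar I(t)=\min_{x_H}E(t,x_H)$. For a lower bound on the integral, restrict it to a ball of radius $\sigma^2$ around a minimizer. For an upper bound when $\sigma<1$, use $e^{-E/\sigma^2}\le e^{-(\sigma^{-2}-1)\bar I}e^{-E}$. These give
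$$-\sigma^2\log p_\sigma(t)=\bar I(t)+O\big(\sigma^2\log(1/\sigma)\big),\tag{11}$$
uniformly over $\mathcal K$ and bounded $t$. If $x^0=0$, the minimizers tend to $0$ with $t$, so $\bar I=I$ near $0$.

**Claim 1.** Suppose that it fails. Then there are $\sigma_j\to0$, systems $M_j\to M$, and systems $M'_j$ on one graph $G'$ that carries no rival of $M$, such that $M_j$ and $M'_j$ have the same observed density at level $\sigma_j$. Pass to a subsequence with $M'_j\to M'$.

Minimizers stay bounded, so $\bar I(t)$ depends continuously on the system. By (11), $M$ and $M'$ have the same $\bar I$. In particular, the zero of $M'$ has observed coordinates $0$. After translating its hidden coordinates, $M'$ is a rival of $M$ on $G'$. This is a contradiction.

**Claim 2.** Given $m$ samples, consider the systems in $\mathcal K$ whose observed distribution function is uniformly within $m^{-1/3}$ of the empirical one. Return a least complex structure among them.

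Almost surely, the empirical distribution function converges uniformly at rate $O(\sqrt{\log m/m})$. So the true system eventually qualifies. The systems whose structures are no more complex than the true one, and not isomorphic to it, form a compact set. By Claim 1 and Theorem 8, none of them has the true observed distribution. By Scheffé's lemma, that distribution depends continuously on the system. Their distribution functions therefore stay a positive distance from the true one, and eventually none of them qualifies. ∎
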